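# Extrapolating Learned Green's Functions Across Input Lengthscales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Green's functions of linear partial differential equations (PDEs) are often learned from Gaussian inputs with one correlation length $\ell$ and then applied to inputs with a shorter one, $\ell'=\theta\ell$. We determine the minimax prediction error of this extrapolation on every convex domain, for inputs with spectral density proportional to $\exp(-|\ell\xi|^\alpha/\alpha)$. With $n$ noisy samples the error is $n^{-\mathcal E}$, up to a factor polynomial in $\log n$ and $1/\ell'$. The exponent $\mathcal E$ comes from an obstacle problem that we solve explicitly, and it depends on the domain only through its diameter. Penalized least squares in a reproducing kernel Hilbert space (RKHS) attains this error at all test lengthscales at once. For squared exponential inputs, the exponent rises from $\theta^2$ to $1$ as $\ell^2\log n$ grows. For rational quadratic inputs, it is given by a ratio of elliptic integrals and lies strictly between $\theta$ and $1$ for all $n$.

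**Keywords:** Green's functions, distribution shift, reproducing kernel Hilbert spaces, functional linear regression, obstacle problem

## 1. Introduction

A surrogate model for a PDE is most useful when it predicts solutions for inputs unlike those it was trained on. Training inputs are usually drawn from a stationary Gaussian process, often with squared exponential covariance (Lu et al., 2021; Boullé et al., 2022). A standard stress test is to shorten the correlation length of that process after training. In this paper we ask how much accuracy must be lost in this test, and whether kernel methods lose more than they have to.

As a concrete setting, take a linear PDE with solution map
$$\mathcal Tf(y)=\int_{D_{\mathcal X}}G(x,y)f(x)\,dx .$$
Stepaniants (2023) estimates the Green's function $G$ by penalized least squares in an RKHS, and proves an oracle inequality for test inputs that have the training law. His experiments go further and sweep the test lengthscale over three orders of magnitude. The error falls on smoother inputs and grows on rougher ones. Zhu et al. (2023) report a similar asymmetry for neural operators. Neither work proves a rate for it.

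Two lines of theory address distribution shift. The first assumes polynomially decaying spectra. The closest result is that of de Hoop et al. (2023), who obtain out-of-distribution rates for operators with a known eigenbasis and remark that squared exponential training data are statistically disadvantageous. Jin et al. (2023) and Chen and Sanz-Alonso (2026) give minimax rates for general linear operators in Sobolev-type norms. For such inputs a change of lengthscale affects only constants. The second line compares the two input laws through their likelihood ratio (Ma et al., 2023), which does not exist here because the laws are mutually singular. Pathak et al. (2024) give a general variational formula for minimax risks under elliptical constraints, but one still has to evaluate it. The difficulty is that the training covariance, the test covariance and the penalty are three quadratic forms, and simultaneous diagonalization handles only two.

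We use complex analysis instead. Measure lengths in units of the diameter of $D_{\mathcal X}$, and let $\theta=\ell'/\ell<1$. Our main result, Theorem 6, is a pair of matching finite-sample bounds with four consequences.

1. The RKHS estimator is minimax optimal at every test lengthscale, up to logarithms, with a penalty that depends on neither lengthscale. Its error has the same exponent for true elliptic Green's functions, which need not lie in the RKHS.
2. For squared exponential inputs with fixed lengthscales, the minimax error is
$$n^{-1}\,(2\theta^{-2}-1)^{(1+o(1))\log n/\log\log n}.$$
3. This nearly parametric rate sets in only when $\ell^2\log n$ is large. We give the exact exponent throughout the crossover from $n^{-\theta^2}$ to $n^{-1}$.
4. For rational quadratic inputs with fixed lengthscales, the minimax error is $n^{-\mathcal E}$ up to logarithms, where
$$\mathcal E=1-\frac{\mathbf F\big(\tfrac\pi2(1-\theta),\ \operatorname{sech}\tfrac{\pi}{2\ell}\big)}{\mathbf K\big(\operatorname{sech}\tfrac{\pi}{2\ell}\big)} \tag{1}$$
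and $\mathbf F,\mathbf K$ are the incomplete and complete elliptic integrals of the first kind.

Several of our ideas have precedents. Compact support is known to permit extrapolation in frequency. Meister (2007) exploits this in deconvolution, and Batenkov et al. (2019) use weighted potential theory to extrapolate an entire function seen through a fixed, rapidly decaying window. The latter is the analytic result nearest to item 2. Widom (1964) found that the eigenvalues of a single convolution operator on an interval have three regimes, with elliptic integrals at exponential spectral decay. Our three regimes parallel his. We also borrow the reduction of estimation to a modulus of continuity (Donoho, 1994), the Cauchy integral method for external fields (Saff and Totik, 1997), and the rounding of a zero density from Beurling–Malliavin theory (Koosis, 1992). To our knowledge, the sharp comparison of two lengthscales and the resulting rates are new.

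Section 2 describes the model, and Section 3 defines and computes the exponent. Section 4 derives the error bounds, which Section 5 specializes to common covariances. Proofs are in the appendices.

### 1.1 Motivating Example

Train on squared exponential inputs on an interval, as in the Fokker–Planck experiment of Stepaniants (2023, Section 5.4). Frequency $\xi$ is excited with power $e^{-\ell^2\xi^2/2}$, so $n$ noisy samples appear to reveal nothing beyond the frequency where this power equals $1/n$. The test inputs have power $n^{-\theta^2}$ at that frequency. This heuristic predicts that halving the lengthscale turns an error of $n^{-1}$ into one of $n^{-1/4}$.

The heuristic treats frequencies as unrelated. However, $G(\cdot,y)$ lives on a bounded set, so its Fourier transform is entire, and accuracy at low frequencies forces some accuracy at higher ones. We will see that this effect is negligible when $\ell^2\log n$ is small and dominant when it is large.

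### 1.2 Definitions and Notation

- Functions on $D_{\mathcal X}$ are extended by zero, and $\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}dx$.
- A kernel $H(x,y)$ is identified with the operator $f\mapsto\int H(x,\cdot)f(x)\,dx$.
- We write $\mathbf F(\varphi,k)=\int_0^\varphi(1-k^2\sin^2t)^{-1/2}dt$, $\mathbf K(k)=\mathbf F(\pi/2,k)$ and $k'=\sqrt{1-k^2}$. The complete integral of the second kind is $\mathbf E(k)$.
- Given $N\ge3$ and lengthscales $\ell,\ell'$, set $P=(2+1/\ell+1/\ell')\log N$. We write $X\lessapprox Y$ if $X\le P^CY$ for a constant $C$, and $X\approx Y$ if this holds in both directions.
- Constants may depend on the fixed objects in Assumptions 1–3 and on the operator norms of a regular $\mathcal T$, defined below. They do not depend on $n,N,\sigma,\ell,\ell'$.

## 2. Model and Estimator

We observe $n$ independent pairs
$$U_i=\mathcal TF_i+\sigma\varepsilon_i,\qquad 0<\sigma\le1,$$
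where $\mathcal T:L^2(D_{\mathcal X})\to L^2(D_{\mathcal Y})$ is bounded and linear, and $D_{\mathcal Y}$ is a bounded Lipschitz domain. The effective sample size is $N=n/\sigma^2\ge3$.

**Assumption 1 (Inputs).** The set $D_{\mathcal X}\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter $1$. Fix $\alpha,\ell_0>0$. An input of lengthscale $\ell\le\ell_0$ is a centered Gaussian process with covariance
$$\Sigma_\ell(x,x')=\int e^{i\xi\cdot(x-x')}S_\ell(\xi)\,d\xi,\qquad S_\ell(\xi)=c_{\alpha,d}\,\ell^d e^{-|\ell\xi|^\alpha/\alpha},$$
where $S_\ell$ is a probability density. Training inputs have lengthscale $\ell$ and test inputs have lengthscale $\ell'=\theta\ell\le\ell_0$.

For a domain of another diameter, divide both lengthscales by that diameter.

**Assumption 2 (RKHS).** The RKHS $\mathcal G$ has norm $\|\cdot\|_K$, and for some $\kappa\ge1$ and integer $s\ge0$,
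$$\|H\|_{L^2}^2\le\kappa\|H\|_K^2,\qquad\|g\otimes\psi\|_K\le C\|g\|_{H^s(D_{\mathcal X})}\|\psi\|_{H^s(D_{\mathcal Y})}$$
for all $H\in\mathcal G$ and all $g,\psi\in H^s$.

This covers the exponential and Matérn kernels and their tensor products. We never use point evaluations, so $\mathcal G=L^2$ with $s=0$ is also allowed.

**Assumption 3 (Noise).** The $\varepsilon_i$ are centered Gaussian elements of $L^2(D_{\mathcal Y})$, independent of the inputs. Their covariance $\Gamma$ satisfies $\operatorname{Tr}\Gamma\le1$ and $\Gamma\succeq\psi\otimes\psi$ for some nonzero $\psi\in H^s(D_{\mathcal Y})$.

The last condition is used only for lower bounds. The estimator is that of Stepaniants (2023) without a bias term,
$$\widehat G=\operatorname*{argmin}_{H\in\mathcal G}\ \frac1n\sum_{i=1}^n\|U_i-HF_i\|_{L^2}^2+\lambda\|H\|_K^2,\qquad\lambda=\frac1N .$$
For an input $F$ of lengthscale $\ell$, a function $g$ and an operator $B$, define
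$$\|g\|_\ell^2=\mathbb E\langle g,F\rangle^2=\int|\hat g|^2S_\ell,\qquad\|B\|_\ell^2=\mathbb E\|BF\|_{L^2}^2 .$$
For a kernel, $\|H\|_\ell^2=\int\|H(\cdot,y)\|_\ell^2\,dy$. The excess test risk is $\|\widehat G-\mathcal T\|_{\ell'}^2$, and the minimax risk is
$$\mathfrak M=\inf_{\widetilde G}\ \sup_{\|G\|_K\le1}\mathbb E\|\widetilde G-G\|_{\ell'}^2 .$$
The infimum is over all estimators, which may know everything except $G$.

True Green's functions are singular on the diagonal and often lie outside $\mathcal G$. To include them, call $\mathcal T$ *regular* if it is also bounded from $H^s(D_{\mathcal X})$ to $H^s(D_{\mathcal Y})$. On an interval or a smooth convex domain, the solution map of a well-posed elliptic Dirichlet problem with smooth coefficients is regular for every $s$. This includes the Poisson and Helmholtz equations.

## 3. The Transfer Exponent

Set
$$\Lambda=\log N,\qquad\tau=\ell^\alpha\Lambda^{\alpha-1},\qquad Q(x)=\tau|x|^\alpha/\alpha .$$
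At frequency $|\xi|=\Lambda x$, the training and test spectra are proportional to $N^{-Q(x)}$ and $N^{-\theta^\alpha Q(x)}$. Suppose an error $g$ has $|\hat g|^2=N^{h(x)}$ at that frequency. It can hide in the noise only if, roughly, $h\le Q-1$. Its bounded support also restricts the growth of $h$ off the real line.

### 3.1 An Obstacle Problem

Call $h$ *admissible* if it is subharmonic on $\mathbb C$ and
$$h(z)\le|\operatorname{Im}z|\ \text{ on }\mathbb C,\qquad h\le Q-1\ \text{ on }\mathbb R .$$
For $0<a<b$ define
$$r(t)=|(a^2-t^2)(b^2-t^2)|^{1/2},\qquad v(x)=\frac{2\tau r(x)}\pi\int_0^a\frac{t^\alpha\,dt}{r(t)(x^2-t^2)}\quad(a<x<b).$$

**Proposition 1.** *For all $\alpha,\tau>0$ there is a unique pair $0<a<b$ with*
$$\frac{2\tau}\pi\int_0^a\frac{t^\alpha}{r(t)}\,dt=1,\qquad Q(a)+\int_a^bv=1. \tag{2}$$
*There is a largest admissible function $\omega$. On the real line it is even, and it equals $Q(x)-1$ on $[0,a]$, $-\int_x^bv$ on $[a,b]$, and $0$ on $[b,\infty)$.*

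Thus frequencies below $a\Lambda$ are learned directly, those between $a\Lambda$ and $b\Lambda$ benefit from analytic continuation, and higher ones are not learned. We define the *transfer exponent* by
$$\mathcal E=\mathcal E(\theta,\tau)=\min_{x\ge0}\{\theta^\alpha Q(x)-\omega(x)\}. \tag{3}$$
Taking $x=0$ gives $\mathcal E\le1$, and equality holds when $\theta\ge1$.

### 3.2 Closed Form and Limits

With $a,b$ from (2), let $k=a/b$ and
$$w(t)=\frac{c_0-(\alpha-1)t^2}{r(t)},\qquad c_0=\alpha(a^2+b^2)-(\alpha+1)\frac{2\tau}\pi\int_0^a\frac{t^{\alpha+2}}{r(t)}\,dt .$$

**Proposition 2.** *The function $w$ is positive on $(a,b)$. For $0<\theta<1$ the minimum in (3) is attained at a unique $x_*\in(a,b)$, and*
$$\theta^\alpha=\frac{\int_{x_*}^bt^{-\alpha}w(t)\,dt}{\int_a^bt^{-\alpha}w(t)\,dt},\qquad\mathcal E=\frac{\int_{x_*}^bw(t)\,dt}{\int_a^bw(t)\,dt}. \tag{4}$$
*The two denominators equal $\tau$ and $\alpha$ respectively.*

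**Proposition 3.** *Let $0<\theta<1$.*

*(i) As functions of $\tau$, $\mathcal E$ is nondecreasing and $\mathcal E/\tau$ is nonincreasing.*

*(ii) We have $\theta^\alpha<\mathcal E<\min(1,k^{-\alpha}\theta^\alpha)$ and $1-k^2\le\exp\big(\pi-\frac\pi\alpha(\alpha/\tau)^{1/\alpha}\big)$.*

*(iii) Define $\eta$ by $\int_\eta^\infty\operatorname{sech}^\alpha=\theta^\alpha\int_0^\infty\operatorname{sech}^\alpha$. Then $1-\mathcal E\sim\alpha\eta/\log\tau$ as $\tau\to\infty$.*

## 4. Error Analysis

### 4.1 Comparing Two Lengthscales

The main step is a deterministic inequality between the three quadratic forms.

**Theorem 4 (Transfer Inequality).** *Let Assumption 1 hold and let $N\ge3$.*

*(a) Every $g\in L^2(D_{\mathcal X})$ satisfies*
$$\|g\|_{\ell'}^2\lessapprox N^{-\mathcal E}\big(N\|g\|_\ell^2+\|g\|_{L^2}^2\big). \tag{5}$$

*(b) There is a smooth real function $g$ supported in $D_{\mathcal X}$ with*
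$$N\|g\|_\ell^2+\|g\|_{H^s}^2\le1,\qquad\|g\|_{\ell'}^2\gtrapprox N^{-\mathcal E}.$$

The function in (b) concentrates along a diameter of $D_{\mathcal X}$. This is why neither the dimension nor the shape of the domain enters the exponent. Integrating over $y$ shows that (5) also holds for kernels.

### 4.2 Minimax Optimality of $\widehat G$

It remains to control the estimator under the training law.

**Lemma 5.** *Suppose that $\mathcal T$ is regular or lies in the unit ball of $\mathcal G$, and that $n\ge P^{C_0}$ for a sufficiently large constant $C_0$. Then there is a nonrandom $H\in\mathcal G$ with*
$$\|H-\mathcal T\|_{\ell'}^2\le C/N,\qquad\mathbb E\big[N\|\widehat G-H\|_\ell^2+\|\widehat G-H\|_{L^2}^2\big]\lessapprox1 .$$

Applying (5) to $\widehat G-H$ and using $\mathcal E\le1$, we get
$$\mathbb E\|\widehat G-\mathcal T\|_{\ell'}^2\le2\,\mathbb E\|\widehat G-H\|_{\ell'}^2+2C/N\lessapprox N^{-\mathcal E}.$$
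Appendix C derives matching lower bounds from Theorem 4(b). Together they give our main result.

**Theorem 6 (Minimax Extrapolation Error).** *Under Assumptions 1–3 there is a constant $C_0$ such that, whenever $n\ge P^{C_0}$,*
$$\mathfrak M\ \approx\ \sup_{\|G\|_K\le1}\mathbb E\|\widehat G-G\|_{\ell'}^2\ \approx\ N^{-\mathcal E(\theta,\tau)} .$$
*Moreover, every single $\mathcal T$ that is regular or lies in the unit ball of $\mathcal G$ satisfies*
$$\mathbb E\|\widehat G-\mathcal T\|_{\ell'}^2\approx N^{-\mathcal E(\theta,\tau)},$$
*where now the constants may also depend on a lower bound for $\theta$.*

The second statement shows that, with $\lambda=1/N$, the exponent is more than a worst case. It gives the actual error of the estimator on the Poisson equation, for example.

## 5. Examples

Throughout this section $\sigma$ and $\theta<1$ are fixed. If $\ell$ is also fixed, or decays like a power of $1/\log n$, then $\approx$ hides only powers of $\log n$, and the condition on $n$ holds for all large $n$.

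### 5.1 Squared Exponential Inputs

For $\alpha=2$ we have $\Sigma_\ell(x,x')=e^{-|x-x'|^2/2\ell^2}$ and $\tau=\ell^2\log N$. Write $\mathbf K,\mathbf E$ for the complete integrals at $k$, and $\mathbf K',\mathbf E'$ for those at $k'$. The first equation in (2) reads $2\tau b(\mathbf K-\mathbf E)=\pi$. Integrating $(tr(t))'$ over $(0,a)$ gives $c_0=a^2\mathbf K/(\mathbf K-\mathbf E)$. The identity $\int_a^bw=2$ then determines $k$ through
$$\ell^2\log N=\frac\pi4\cdot\frac{k^2\mathbf K\mathbf K'-(\mathbf K-\mathbf E)\mathbf E'}{(\mathbf K-\mathbf E)^2},$$
and (4) gives the exponent throughout the crossover.

At one end, Proposition 3(ii) gives
$$\mathcal E=\theta^2+O\big(e^{-\pi/\sqrt{2\tau}}\big)\qquad(\tau\to0).$$
The heuristic of Section 1.1 is therefore correct to all orders in $\tau$. The Fokker–Planck experiment mentioned there has $\ell=1/40$ in our units, for which $\mathcal E-\theta^2<10^{-7}$ whenever $N\le10^8$. This concerns only the exponent, since the hidden factors are not small at such sample sizes.

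At the other end, fix $\ell$ and let $n\to\infty$. In Proposition 3(iii) we have $\tanh\eta=1-\theta^2$ and $\log\tau\sim\log\log n$. Hence
$$\mathfrak M=n^{-1}\,(2\theta^{-2}-1)^{(1+o(1))\log n/\log\log n}.$$
The same formula holds for every $\alpha>1$ with the base replaced by $e^{\alpha\eta/(\alpha-1)}$.

### 5.2 Rational Quadratic Inputs

For $\alpha=1$ we have $\Sigma_\ell(x,x')=(1+|x-x'|^2/\ell^2)^{-(d+1)/2}$, and $\tau=\ell$ does not depend on $n$. Since $\int_0^at\,dt/r(t)=\operatorname{artanh}k$, equation (2) gives $k=\tanh\frac\pi{2\ell}$. Here $w=c_0/r$. The substitution $t=a(1-k'^2\sin^2\varphi)^{-1/2}$ yields
$$\frac{dt}{t\,r(t)}=\frac{d\varphi}{ab},\qquad\frac{dt}{r(t)}=\frac{d\varphi}{b\sqrt{1-k'^2\sin^2\varphi}} .$$
By (4), $x_*$ corresponds to $\varphi=\frac\pi2(1-\theta)$, and formula (1) follows. For these inputs the polynomial rate of convergence depends on the size of the domain even as $n\to\infty$.

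### 5.3 Nonanalytic Inputs

For $\alpha<1$ and fixed $\ell$, the parameter $\tau$ decays like a power of $1/\log n$. Proposition 3(ii) gives $(\mathcal E-\theta^\alpha)\log n\to0$, so $\mathfrak M\approx n^{-\theta^\alpha}$. Bounded support does not improve the exponent.

Matérn inputs of order $\nu$ fall outside Assumption 1 but are simpler. Their spectral densities satisfy $S_{\ell'}\le\theta^{-2\nu}S_\ell$, so extrapolation costs at most a constant factor. This covers the exponential inputs in the heat equation experiment of Stepaniants (2023).

## 6. Conclusion

We determined how well a learned Green's function can extrapolate to inputs with a shorter lengthscale, and showed that the RKHS estimator attains the best possible exponent. For a given covariance family, that exponent depends on two numbers, $\theta$ and $\tau$.

Our bounds leave the power of $P$ undetermined, and they do not cover noiseless or discretely sampled data. The minimax lower bound is over an RKHS ball, so an estimator that knows the form of the PDE may do better. Nonlinear operators are a natural next step. The $p$-fold tensor power of a squared exponential covariance is again squared exponential, on a domain of diameter $\sqrt p$. Theorem 4 therefore applies to kernels in $p$ input variables with $\tau/p$ in place of $\tau$. This suggests that the benefit of a bounded domain fades as the degree of nonlinearity grows.

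## Appendix A. Solution of the Obstacle Problem

**Proof of Proposition 1.**

*1. Choice of $a$ and $b$.* Let
$$I(k)=\int_0^1\frac{t^\alpha\,dt}{\sqrt{(1-t^2)(1-k^2t^2)}} .$$
The first equation in (2) has the equivalent forms
$$kI(k)=\frac{\pi a^{1-\alpha}}{2\tau},\qquad b=\frac{2\alpha}\pi Q(a)I(k). \tag{6}$$
The function $kI(k)$ increases from $0$ to $\infty$ on $(0,1)$. So each $a>0$ determines a unique $b>a$, continuously. Treating $k\ge\frac12$ and $k<\frac12$ separately shows that $b\to0$ as $a\to0$.

We use the elementary formula
$$\int_0^a\frac{dt}{\sqrt{a^2-t^2}\,(z^2-t^2)}=\frac\pi{2z\sqrt{z^2-a^2}},\qquad z\notin[-a,a]. \tag{7}$$
For $x\in(a,b)$, let $\pi_x$ be the probability measure on $(0,a)$ obtained by normalizing this integrand at $z=x$. Then
$$xv(x)=\tau\int t^\alpha\sqrt{\frac{b^2-x^2}{b^2-t^2}}\;\pi_x(dt),$$
and $\pi_x$ concentrates at $a$ as $x\downarrow a$. Therefore
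$$0<xv(x)<\tau a^\alpha<xQ'(x),\qquad v(a+)=Q'(a),\qquad v(b-)=0. \tag{8}$$
The quantity $Q(a)+\int_a^bv$ is continuous in $a$ and lies strictly between $Q(a)$ and $Q(b)$. It thus equals $1$ for some $a$. Fix this solution of (2), and note that $Q(a)<1<Q(b)$.

*2. Construction.* On the upper half-plane let $R(z)=\sqrt{(z^2-a^2)(z^2-b^2)}$, with $R(z)\sim z^2$ at infinity. Its boundary values on $(0,a)$, $(a,b)$ and $(b,\infty)$ are $-r$, $ir$ and $r$. Define
$$\Phi(z)=\frac{R(z)}{\pi i}\int_{-a}^a\frac{Q'(t)\,dt}{r(t)(z-t)}=\frac{2\tau R(z)}{\pi i}\int_0^a\frac{t^\alpha\,dt}{r(t)(z^2-t^2)} .$$
The density $Q'/r$ is smooth apart from integrable power singularities or a jump. By the standard estimates for Cauchy integrals (Muskhelishvili, 1953, Chapters 2 and 4), $\Phi$ extends continuously to $\mathbb R\setminus\{0,\pm a\}$. Near each excluded point $z_0$ it is $O(|z-z_0|^{-\gamma})$ for some $\gamma<1$. So $W(z)=-1+\int_0^z\Phi$ is continuous on the closed half-plane.

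Put $\omega=\operatorname{Re}W$ there, and extend by $\omega(\bar z)=\omega(z)$. This function is even because $\Phi(-\bar z)=-\overline{\Phi(z)}$. By (2), $\Phi(z)=-i+O(z^{-2})$, so $\omega(z)-|\operatorname{Im}z|$ is bounded.

On $(a,b)$ we have $\Phi=v$. On $(b,\infty)$, $\Phi$ is a negative multiple of $i$. On $(0,a)$, Plemelj's formula gives $\operatorname{Re}\Phi=Q'$ and
$$-\operatorname{Im}\Phi(x)=\frac{2\tau r(x)}\pi\int_0^a\frac{j(t)-j(x)}{\sqrt{a^2-t^2}\,(t^2-x^2)}\,dt\ge0,\qquad j(t)=\frac{t^\alpha}{\sqrt{b^2-t^2}} .$$
Here we could subtract $j(x)$ because the principal value in (7) vanishes on $(0,a)$, and the sign follows because $j$ is increasing.

Hence $\omega$ has the stated values on $\mathbb R$, and $-\operatorname{Im}W$ is nondecreasing there. The distributional Laplacian of $\omega$ is the measure $2\,d(-\operatorname{Im}W)$ on $\mathbb R$. So $\omega$ is subharmonic, and it is harmonic off $J=[-a,a]\cup\{x\in\mathbb R:|x|\ge b\}$. By (8), on the real line
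$$\omega\le\min(0,Q-1),\qquad 0\le x\omega'(x)\le\alpha\min(1,Q(x)). \tag{9}$$
Since $\omega-|\operatorname{Im}z|$ is bounded, we also have
$$\omega(x+iy)=y+\frac1\pi\int\frac{y\,\omega(t)}{(x-t)^2+y^2}\,dt\qquad(y>0). \tag{10}$$
Thus $\omega$ is admissible.

*3. Maximality.* If $h$ is admissible, then $h-\omega$ is subharmonic on $\mathbb C\setminus J$, bounded above, and at most $0$ on $J$. The maximum principle for functions bounded above permits the single exceptional boundary point $\infty$ (Ransford, 1995, Theorem 3.6.9). Hence $h\le\omega$. Finally, $(a,b)=\{x>0:\omega<\min(0,Q-1)\}$, so the solution of (2) is unique. ∎

**Proof of Proposition 2.** By (2), $2\tau t^\alpha/(\pi r(t))$ is a probability density on $(0,a)$. Therefore $c_0>\alpha b^2-a^2$, and on $(a,b)$
$$c_0-(\alpha-1)t^2>\alpha(b^2-t^2)+t^2-a^2>0 .$$

Write $Z=z^2$, $T=t^2$ and $p(Z)=(Z-a^2)(Z-b^2)$. Differentiation gives
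$$R\big[(\alpha-1)\Phi-z\Phi'\big]=\frac{2\tau}{\pi i}\int_0^a\frac{t^\alpha}{r(t)}\left[\frac{(\alpha-1)p(Z)-Zp'(Z)}{Z-T}+\frac{2Zp(Z)}{(Z-T)^2}\right]dt$$
and
$$0=\int_0^a\frac d{dt}\frac{t^{\alpha+1}r(t)}{Z-T}\,dt=\int_0^a\frac{t^\alpha}{r(t)}\left[\frac{(\alpha+1)p(T)+Tp'(T)}{Z-T}+\frac{2Tp(T)}{(Z-T)^2}\right]dt .$$
The two brackets have the same principal part at $Z=T$. Their difference is the polynomial part of the first, namely $(\alpha-1)Z+(\alpha+1)T-\alpha(a^2+b^2)$. Consequently
$$R\big[(\alpha-1)\Phi-z\Phi'\big]=i\big[c_0-(\alpha-1)z^2\big].$$
On $(a,b)$ this says $(\alpha-1)\omega'-x\omega''=w$. Equivalently, $(x^{1-\alpha}\omega')'=-x^{-\alpha}w$ and $(\alpha\omega-x\omega')'=w$. Since $\omega(b)=\omega'(b)=0$,
$$x^{1-\alpha}\omega'(x)=\int_x^bt^{-\alpha}w,\qquad x\omega'(x)-\alpha\omega(x)=\int_x^bw .$$
Setting $x=a$ gives the values $\tau$ and $\alpha$.

The function $x^{1-\alpha}\omega'$ equals $\tau$ on $(0,a]$, decreases strictly to $0$ on $[a,b]$, and vanishes afterwards. So the minimizer in (3) is the unique point where it equals $\theta^\alpha\tau$. At that point $\theta^\alpha Q=x\omega'/\alpha$, and (4) follows. ∎

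**Proof of Proposition 3.** (i) Let $\tau_1<\tau_2$, with profiles $\omega_1,\omega_2$ and exponents $\mathcal E_1,\mathcal E_2$. The function $\omega_2((\tau_1/\tau_2)^{1/\alpha}z)$ is admissible for $\tau_1$, so (3) gives $\mathcal E_1\le\mathcal E_2$. The function $\omega_1$ is admissible for $\tau_2$ and nonpositive on $\mathbb R$, so $\mathcal E_2\le(\tau_2/\tau_1)\mathcal E_1$.

(ii) Formula (4) gives $\theta^\alpha<\mathcal E<1$, because $t^\alpha$ is increasing. Taking $x=b$ in (3) gives $\mathcal E\le\theta^\alpha k^{-\alpha}Q(a)<k^{-\alpha}\theta^\alpha$. By (6) and $Q(a)<1<Q(b)$,
$$\mathbf K(k)\ge I(k)>\frac{\pi b}{2\alpha}>\frac\pi{2\alpha}(\alpha/\tau)^{1/\alpha}.$$
Now use $\mathbf K(k)+\log k'\le\pi/2$ (Olver et al., 2010, 19.9.1).

(iii) Since $Q(a)>k^\alpha$, equation (6) gives $a=kb\ge\frac{2\alpha}\pi I(0)k^{\alpha+1}$. As $a<(\alpha/\tau)^{1/\alpha}\to0$, we get $k\to0$ and $c_0\sim\alpha b^2$. Then
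$$\alpha=\int_a^bw=\frac{c_0}b\mathbf K(k')-(\alpha-1)\,b\,\mathbf E(k')\sim\alpha b\log(1/k).$$
Equation (6) also gives $\tau k^\alpha b^{\alpha-1}\to\pi/(2I(0))$. Hence $\log\tau\sim\alpha\log(1/k)$ and $b\sim\alpha/\log\tau$.

Substitute $t=a\cosh u$. Uniformly for bounded $u$, we have $w\,dt=(1+o(1))\,\alpha b\,du$. So for each fixed $u_1$,
$$\frac1\tau\int_a^{a\cosh u_1}t^{-\alpha}w\,dt\ \longrightarrow\ \frac{2\alpha I(0)}\pi\int_0^{u_1}\operatorname{sech}^\alpha=\frac{\int_0^{u_1}\operatorname{sech}^\alpha}{\int_0^\infty\operatorname{sech}^\alpha}.$$
The last step is Wallis's identity $\alpha\int_0^{\pi/2}\sin^\alpha\cdot\int_0^{\pi/2}\sin^{\alpha-1}=\pi/2$. By (4) and monotonicity, $x_*/a\to\cosh\eta$. Therefore $1-\mathcal E=\alpha^{-1}\int_a^{x_*}w\sim b\eta$. ∎

## Appendix B. Proof of the Transfer Inequality

Choose coordinates so that $D_{\mathcal X}$ contains the segment $[-\frac12,\frac12]e_1$. Then $D_{\mathcal X}$ lies in the unit ball, and its volume is at most $1$. Write $\tilde\omega(z)=\omega(z/\Lambda)$ and $\tilde Q(\xi)=Q(|\xi|/\Lambda)$.

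**Proof of Theorem 4(a).** Normalize $g$ so that $N\|g\|_\ell^2+\|g\|_{L^2}^2=1$. Then $\|g\|_{L^1}\le1$.

*1. A pointwise bound.* Fix $\xi\in\mathbb R^d$. Let $\mathcal C$ be a unit cube with a vertex at $\xi$ whose main diagonal points from $\xi$ toward the origin (in any direction if $\xi=0$). Its points have norm at most $\max(|\xi|,\sqrt d)$, so $S_\ell\ge cS_\ell(\xi)$ on $\mathcal C$. Therefore
$$\|\hat g\|_{L^2(\mathcal C)}^2\le C\ell^{-d}N^{\tilde Q(\xi)-1}.$$
Let $p$ be the Taylor polynomial of $\hat g$ at $\xi$ of degree less than $m$. On $\mathcal C$ we have $|\hat g-p|\le d^{m/2}/m!$, which is at most $N^{-1/2}$ for $m=\lceil C\Lambda\rceil$. Expanding $p$ in tensor Legendre polynomials gives $\sup_{\mathcal C}|p|\le m^d\|p\|_{L^2(\mathcal C)}$. Since $\hat g(\xi)=p(\xi)$, there is a number $M=P^C\ge1$ with
$$|\hat g(\xi)|^2\le MN^{\tilde Q(\xi)-1}\quad\text{for all }\xi .$$

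*2. Continuation.* Given a unit vector $e$, choose $t_e$ with $|x\cdot e-t_e|\le\frac12$ on $D_{\mathcal X}$. The function
$$h(z)=\Lambda^{-1}\log\big(|e^{i\Lambda t_ez}\,\hat g(\Lambda ze)|^2/M\big)$$
is subharmonic and at most $|\operatorname{Im}z|$. By Step 1 it is admissible. Proposition 1 gives $|\hat g(\xi)|^2\le MN^{\tilde\omega(|\xi|)}$ for all $\xi$.

*3. Integration.* We now have
$$\|g\|_{\ell'}^2\lessapprox\int N^{\tilde\omega(|\xi|)-\theta^\alpha\tilde Q(\xi)}\,d\xi .$$
The ball $\{\theta^\alpha\tilde Q\le2\}$ has radius $(2\alpha\Lambda)^{1/\alpha}/\ell'\lessapprox1$, and on it the integrand is at most $N^{-\mathcal E}$. Outside it the integrand is at most $N^{-1}e^{-|\ell'\xi|^\alpha/(2\alpha)}$. Since $\mathcal E\le1$, this proves (5). ∎

**Proof of Theorem 4(b).**

*1. An entire function with the extremal profile.* Let $\widetilde W(z)=\frac\Lambda2W(z/\Lambda)$, with $W$ from Appendix A. The function $\mu=-\pi^{-1}\operatorname{Im}\widetilde W$ is continuous and nondecreasing on $\mathbb R$. For $\operatorname{Im}z>0$ put
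$$V(z)=\int_{\mathbb R}\big(\mu(t)-\lfloor\mu(t)\rfloor\big)\Big(\frac1{t-z}-\frac t{1+t^2}\Big)dt,\qquad f=e^{\widetilde W+V}.$$
Splitting the integral at $|t|=2+2|z|$ gives, with an absolute constant,
$$|V(z)|\le C\log(2+|z|+1/\operatorname{Im}z). \tag{11}$$

The function $\operatorname{Im}V$ is $\pi$ times the Poisson integral of $\mu-\lfloor\mu\rfloor$. So $\operatorname{Im}(\widetilde W+V)$ is locally bounded up to the real line, with boundary values $-\pi\lfloor\mu\rfloor$ away from the jumps of $\lfloor\mu\rfloor$. These jumps have size one and form a discrete set. Between them, $f$ extends across $\mathbb R$ by Schwarz reflection.

Near a jump $t_0$, the function $\widetilde W+V-\log(z-t_0)$ has bounded imaginary part, with the same boundary value in $\pi\mathbb Z$ on both sides of $t_0$. It too extends analytically, so $f$ has a simple zero at $t_0$. Thus $f$ is entire and real on $\mathbb R$.

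In the upper half-plane, $|f|^2=N^{\tilde\omega}e^{2\operatorname{Re}V}$. Using (11) and averaging the subharmonic function $\log|f|$ over unit discs, we obtain
$$|f(z)|\le(2+|z|)^Ce^{|\operatorname{Im}z|/2}\quad\text{on }\mathbb C. \tag{12}$$

*2. Moving off the zeros.* Let $\beta=\min(\alpha,\frac12)$. By (9), for $\xi>0$,
$$0\le\xi\tilde\omega'(\xi)\le\min(\alpha,(\ell_0\xi)^\alpha)\le C\xi^\beta .$$
So $\tilde\omega$ is $\beta$-Hölder on $\mathbb R$ with a uniform constant. Set $\delta=1/(2\Lambda)$ and $y_0=\Lambda^{-1/\beta}$. The last display and (10) give
$$|\tilde\omega((1-\delta)\xi+iy_0)-\tilde\omega(\xi)|\le C/\Lambda\qquad(\xi\in\mathbb R).$$
Hence $f_1(z)=f((1-\delta)z+iy_0)$ satisfies
$$(P+|\xi|)^{-C}\le|f_1(\xi)|^2N^{-\tilde\omega(\xi)}\le(P+|\xi|)^C\qquad(\xi\in\mathbb R). \tag{13}$$
By (12) and the Paley–Wiener–Schwartz theorem, $f_1$ is the Fourier transform of a distribution supported in $(1-\delta)[-\frac12,\frac12]$.

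*3. Smoothing.* Let $x_*$ attain the minimum in (3), and put $\xi_*=\Lambda x_*$. Since $\theta^\alpha Q(x_*)\le\mathcal E\le1$, we have $\xi_*\lessapprox1$. Fix a smooth probability density $\chi$ supported in the interior of $D_{\mathcal X}$, put $\epsilon=\delta/(1+\xi_*)$, and define $g$ by
$$\hat g(\xi)=f_1(\xi_1)\,\hat\chi(\epsilon\xi).$$
Then $g$ is smooth, and its support lies in $(1-\delta)D_{\mathcal X}+\epsilon D_{\mathcal X}$. This set is contained in $D_{\mathcal X}$ by convexity, since $0\in D_{\mathcal X}$.

We have $\tilde\omega(\xi_1)\le\min(0,\tilde Q(\xi)-1)$ and $1/\epsilon\lessapprox1$. So (13) and the rapid decay of $\hat\chi$ give $\|g\|_{H^s}^2+N\|g\|_\ell^2\lessapprox1$.

On a ball of radius $P^{-C}$ around $\xi_*e_1$, both $\Lambda\tilde\omega(\xi_1)$ and $|\ell'\xi|^\alpha$ vary by at most a constant, and $|\hat\chi(\epsilon\xi)|\ge\cos1$. Integrating over this ball gives $\|g\|_{\ell'}^2\gtrapprox N^{-\mathcal E}$.

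Finally, each squared norm of $g$ is the sum of those of its real and imaginary parts. Keep the part with the larger $\ell'$-norm and rescale it. ∎

## Appendix C. Results for Error Analysis

Define $A:\mathcal G\to\mathbb R^n\otimes L^2(D_{\mathcal Y})$ by $AB=n^{-1/2}(BF_i)_{i\le n}$, and let $L=(A^*A+\lambda)^{-1}A^*$. Then $\widehat G=L\big(n^{-1/2}(U_i)_i\big)$. The scaled noise $\mathbf e=n^{-1/2}(\sigma\varepsilon_i)_i$ has covariance $\lambda I\otimes\Gamma$. Write
$$\|B\|_*^2=\|AB\|^2+\lambda\|B\|_K^2,\qquad\widehat\Sigma=\frac1n\sum_iF_i\otimes F_i .$$

**Proof of Lemma 5.**

*1. Polynomial approximation.* Let $\Pi$ be the orthogonal projection of $L^2(D_{\mathcal X})$ onto polynomials of degree less than $m$. Taylor's formula gives $\|(I-\Pi)e^{i\xi\cdot x}\|_{L^2}\le\min(1,|\xi|^m/m!)$. For an input $F$ of lengthscale $\ell$, it follows that
$$\mathbb E\|(I-\Pi)F\|_{L^2}^2\le e^{-2m}+\int_{|\xi|>m/e^2}S_\ell .$$
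Choose $m\lessapprox1$ so that this is at most $1/N$ for both $\ell$ and $\ell'$. Then $\operatorname{rank}\Pi\lessapprox1$. The nonnegative Gaussian quadratic form $Y=N\operatorname{Tr}[(I-\Pi)\widehat\Sigma]$ has $\mathbb EY\le1$ and $\mathbb EY^2\le3$. For any positive trace-class $\Sigma$ and $t>0$, we also have
$$\operatorname{Tr}[\Sigma(\Sigma+t)^{-1}]\le\operatorname{rank}\Pi+t^{-1}\operatorname{Tr}[(I-\Pi)\Sigma]. \tag{14}$$

If $\mathcal T$ lies in the unit ball of $\mathcal G$, take $H=\mathcal T$. If $\mathcal T$ is regular, take $H=\mathcal T\Pi=\sum_jp_j\otimes\mathcal Tp_j$, where the $p_j$ are orthonormal polynomials.

On a convex body, polynomials of degree less than $m$ satisfy Markov's inequality $\|\nabla p\|_\infty\le Cm^2\|p\|_\infty$ (Wilhelmsen, 1974). It implies that $|p|\ge\frac12\|p\|_\infty$ on a set of volume $cm^{-2d}$, and hence that $\|p_j\|_{H^s}\le Cm^{2s+d}$. In both cases we therefore have $\|H\|_K\lessapprox1$ and $\|H-\mathcal T\|_{\ell'}^2\le C/N$. The residual $\mathbf r=n^{-1/2}((\mathcal T-H)F_i)_i$ satisfies $\|\mathbf r\|^2\le C\lambda Y$.

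*2. The empirical norm.* We have
$$\widehat G-H=(A^*A+\lambda)^{-1}(-\lambda H+A^*\mathbf r+A^*\mathbf e).$$
The first two terms have squared $*$-norms at most $\lambda\|H\|_K^2$ and $\|\mathbf r\|^2$. For the third, let $\mathbf M=(\langle F_i,F_j\rangle/n)_{ij}$, which has the same nonzero eigenvalues as $\widehat\Sigma$. Assumption 2 gives $AA^*\preceq\kappa\mathbf M\otimes I$. By operator monotonicity of $t/(t+\lambda)$ and (14),
$$\mathbb E\big[\|L\mathbf e\|_*^2\mid F_1,\dots,F_n\big]=\lambda\operatorname{Tr}\big[AA^*(AA^*+\lambda)^{-1}(I\otimes\Gamma)\big]\le\lambda(\operatorname{rank}\Pi+\kappa Y).$$
Altogether,
$$\mathbb E\big[\|\widehat G-H\|_*^2\mid F_1,\dots,F_n\big]\lessapprox\lambda(1+Y). \tag{15}$$

*3. The population norm.* We use the following bound of Koltchinskii and Lounici (2017). Suppose $n$ independent centered Gaussian vectors have covariance $\Xi$ with $\|\Xi\|\le1$, and let $t\ge1$ and $n\ge\operatorname{Tr}\Xi+t$. Then, with probability at least $1-e^{-t}$, their sample covariance is within $C\sqrt{(\operatorname{Tr}\Xi+t)/n}$ of $\Xi$ in operator norm.

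Apply this to $(\Sigma_\ell+\lambda)^{-1/2}F_i$ with $t=2\log N$. By (14), $\operatorname{Tr}\Xi\lessapprox1$. Let $Z$ be the least number with $\Sigma_\ell+\lambda\preceq Z(\widehat\Sigma+\lambda)$. For $n\ge P^{C_0}$ we get $\mathbb P(Z>2)\le N^{-2}$. Since always $Z\le2N$, it follows that $\mathbb EZ^2\le8$.

Every $B\in\mathcal G$ satisfies
$$N\|B\|_\ell^2+\|B\|_{L^2}^2\le\kappa ZN\|B\|_*^2. \tag{16}$$
The lemma follows from (15) and (16), because $\mathbb E[Z(1+Y)]\le C$ by the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 6.** The upper bounds were proved in Section 4.2. By Assumption 3 we may write $\varepsilon_i=\gamma_i\psi+\varepsilon_i'$, with standard normal $\gamma_i$ independent of the $\varepsilon_i'$.

*1. The minimax lower bound.* Take $g$ from Theorem 4(b). Put $G_\pm=\pm c\,g\otimes\psi$, where the constant $c\le\frac12$ is small enough that $\|G_\pm\|_K\le1$. The data are a function of $(F_i,\ \pm c\langle g,F_i\rangle+\sigma\gamma_i,\ \varepsilon_i')_{i\le n}$. So the Kullback–Leibler divergence between the two laws is at most $2c^2N\|g\|_\ell^2\le\frac12$. By Pinsker's inequality their total variation distance is at most $\frac12$. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) gives
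$$\mathfrak M\ge\tfrac14\|G_+\|_{\ell'}^2\gtrapprox N^{-\mathcal E}.$$

*2. The lower bound at a fixed operator.* We find a direction that the estimator reproduces faithfully, and then show that the noise has a component along it.

Let $M=P^{C_1}$, with $C_1$ chosen below, and let $N_1=N/M$. Enlarging $C_0$ ensures $N_1\ge3$. Write $\log N_1=t\Lambda$, and let $\mathcal E_1=\mathcal E(\theta,t^{\alpha-1}\tau)$ be the exponent at level $N_1$. With $\alpha_1=\min(\alpha,1)$, Proposition 3(i) gives
$$t\mathcal E_1\le t^{\alpha_1}\mathcal E\le\big(1-\alpha_1(1-t)\big)\mathcal E .$$
This also holds for $\theta\ge1$, where both exponents equal $1$. Hence $N_1^{-\mathcal E_1}\ge M^{\alpha_1\mathcal E}N^{-\mathcal E}$, and we recall that $\mathcal E\ge\min(1,\theta^\alpha)$.

Take $g$ from Theorem 4(b) at level $N_1$, and put $B=g\otimes\psi$. Then
$$\|B\|_K\le C,\qquad\|g\|_\ell^2\le M/N,\qquad\|B\|_{\ell'}^2\ge P^{-C}M^{\alpha_1\mathcal E}N^{-\mathcal E}.$$
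Since $\|LAB-B\|_*^2\le\lambda\|B\|_K^2$, inequalities (5) and (16) give $\|LAB-B\|_{\ell'}^2\le P^CN^{-\mathcal E}$ on the event $\{Z\le2\}$. These constants do not depend on $C_1$. We may therefore choose $C_1$ so that $\|LAB\|_{\ell'}^2\ge N^{-\mathcal E}$ on this event.

Now $AB=\mathbf v\otimes\psi$, where $\mathbf v=n^{-1/2}(\langle g,F_i\rangle)_i$ and $\mathbb E|\mathbf v|^2\le M/N$. Given the inputs, $\mathbf e$ is the sum of $\sqrt\lambda\,\gamma\,AB/|\mathbf v|$, with $\gamma$ standard normal, and an independent remainder. Since $\widehat G$ is linear in the outputs,
$$\mathbb E\big[\|\widehat G-\mathcal T\|_{\ell'}^2\mid F_1,\dots,F_n\big]\ge\frac{\lambda\|LAB\|_{\ell'}^2}{|\mathbf v|^2}.$$
The event $\{Z\le2,\ |\mathbf v|^2\le4M/N\}$ has probability at least $\frac12$. On it the right side is at least $N^{-\mathcal E}/(4M)$, which completes the proof. ∎
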